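# The Gain and the Cost of Subtracting a Norm in Sparse Reconstruction

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study noiseless sparse reconstruction with the $l_1$ norm minus an arbitrary symmetric norm. On any matrix, the order of uniform recovery exceeds that of basis pursuit by at most an explicit invariant of the subtracted norm. The bound is sharp when the norm of the all-ones vector grows sublinearly. It equals $1$ for $l_1-\epsilon l_r$, for every $r>1$, and $q$ for $l_1-\epsilon l_{\sigma_q}$. We then assume only that all vectors with exactly $k$ nonzero entries are local minimizers of the model, and find $k$-sparse solutions by linear programming. This takes $3n$ linear programs for $l_1-\epsilon l_r$, and $n^{O(1+\epsilon q)}$ for $l_1-\epsilon l_{\sigma_q}$ by a new reweighting algorithm. Under the Exponential Time Hypothesis, the order $1+\epsilon q$ of the exponent is optimal for this class of matrices. We also exhibit one penalty with unbounded gain and polynomial cost.**

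***Index Terms*—compressed sensing, difference of convex norms, null space property, reweighted algorithm, Exponential Time Hypothesis**

## I. Introduction

A vector is $k$-sparse if it has at most $k$ nonzero entries. The standard way to recover such a vector from $b=Ax$, with $A\in\mathbb R^{m\times n}$, is basis pursuit:

$$(l_1)\quad \min_{x\in\mathbb R^n}\{\|x\|_1: Ax=b\}.\tag{1}$$

Let $\|x\|_{\sigma_q}$ be the sum of the $q$ largest magnitudes in $x$. Let $\kappa_1(A)$ be the largest $k\le n$ such that every $k$-sparse $x$ is the unique solution of (1) with $b=Ax$. By the null space property [2, Chapter 4], $\kappa_1(A)\ge k$ if and only if

$$2\|h\|_{\sigma_k}<\|h\|_1\quad\text{for all } h\in\ker A\setminus\{0\}.\tag{2}$$

Wang [1] proposed to improve on (1) by subtracting a second norm:

$$(P_\sharp)\quad \min_{x\in\mathbb R^n}\{R(x):=\|x\|_1-\|x\|_\sharp : Ax=b\}.\tag{3}$$

That paper takes $\|x\|_\sharp=\epsilon\|x\|_{\sigma_q}$ or $\|x\|_\sharp=\epsilon\|x\|_r$, with $\epsilon\in(0,1]$ and $r>1$, and calls the models $(P_{\sigma_q})$ and $(P_r)$. It shows that $(P_{\sigma_1})$ can recover a 1-sparse vector missed by (1), notes that $(P_{\sigma_1})$ splits into $n$ weighted $l_1$ problems, and argues in favour of $r$ near 1. These observations suggest a question about the choice of norm.

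*How many additional nonzero entries can a given subtracted norm recover, and how many $l_1$ problems does it take to find them?*

The two families include $l_1-l_2$ [3], two-level $l_1$ [4] and the trimmed lasso [5]. The closest recovery result is due to Tran and Webster [6]. They proved, under a mild strictness condition, that symmetric concave penalties recover uniformly whenever basis pursuit does. Bi and Tang [7] gave necessary and sufficient recovery conditions for $l_1-l_2$.

On the computational side, $l_1-l_2$ minimization is NP-hard [8]. The uniform guarantees that we know for tractable algorithms assume either that basis pursuit already succeeds [9] or a condition of restricted isometry or eigenvalue type [10]. We know of no earlier sharp bound on the gain over basis pursuit. Nor do we know a polynomial algorithm for $(P_r)$, $1<r<\infty$, that is guaranteed to succeed whenever the model recovers uniformly.

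In this paper we attach two numbers to the subtracted norm, its *depth* $D$ and its *mass* $\Lambda$. The depth bounds the gain, and the mass bounds the exponent in the number of linear programs. The two can be far apart: for $(P_{\sigma_q})$ they are $q$ and $\epsilon q$, and there is a norm with $D=\infty$ and $\Lambda=1$.

Section II defines these numbers and gives the recovery analysis. Section III presents the algorithms and their convergence results. Section IV states a matching lower bound for $(P_{\sigma_q})$. Section V concludes, and Section VI contains the proofs.

## II. Difference of $l_1$ and a symmetric norm

Throughout, $\|\cdot\|_\sharp$ is a norm on finitely supported real sequences. It is invariant under permutations and sign changes, and $\|e_1\|_\sharp\le1$. Hence $\|x\|_\sharp\le\|x\|_1$, and both $\|x\|_\sharp$ and $R(x)$ are nondecreasing in each $|x_j|$. We write $\mathbf 1_S$ for the indicator of a set $S$, and $\mathbf 1_k$ for a vector of $k$ ones.

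### A. Depth and mass

Define

$$\mu_j:=\inf_{u\in\mathbb R^j}\big(\|(u,1)\|_\sharp-\|u\|_\sharp\big),\qquad D:=\min\{j\ge0:\mu_j=0\},\tag{4}$$

with $D=\infty$ if all $\mu_j$ are positive. Thus $D$ is the number of large entries needed to hide one further entry from the norm. Since $\mu_0=\|e_1\|_\sharp>0$, we have $D\ge1$. Also define

$$\Lambda:=\sup_{k\ge1}\ \inf_{u\in\mathbb R_+^k}\big(\|u+\mathbf 1_k\|_\sharp-\|u\|_\sharp\big)\in(0,\infty].\tag{5}$$

*Example 2.1:* Direct evaluation gives the following values.

| Subtracted norm | $D$ | $\Lambda$ |
|---|---|---|
| $\epsilon\, l_r$, $1<r\le\infty$ | $1$ | $\epsilon$ |
| $\epsilon\, l_{\sigma_q}$ | $q$ | $\epsilon q$ |
| $\sum_{q\ge1}2^{-q-1}l_{\sigma_q}$ | $\infty$ | $1$ |

In the first row, the infima are approached by $u=se_1$ as $s\to\infty$. In the other two rows, the difference in (5) does not depend on $u$, and equals $\epsilon\min\{k,q\}$ and $1-2^{-k}$, respectively.

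### B. Exact recovery analysis

Define $\kappa_\sharp(A)$ in the same way as $\kappa_1(A)$, with (3) in place of (1), and set it to zero if no $k$ qualifies. For $1\le k\le n$, call $A$ ***$k$-admissible*** if every $x$ with exactly $k$ nonzero entries is a *local* minimizer of (3) with $b=Ax$. Clearly $\kappa_\sharp(A)\ge k$ implies that $A$ is $k$-admissible.

*Lemma 2.2:* Let $A$ be $k$-admissible, $h\in\ker A$ and $|S|=k$. If $\Lambda<\infty$, then

$$(1-\Lambda/k)\,\|h_S\|_1\le\|h_{S^c}\|_1.\tag{6}$$

If $k>D$, then

$$\|h_M\|_1\le\|h_{S^c}\|_1\quad\text{for every } M\subset S \text{ with } |M|=k-D.\tag{7}$$

The next theorem identifies the depth with the largest possible gain.

*Theorem 2.3:*

1. If $A$ is $k$-admissible, then $\kappa_1(A)\ge k-D$. In particular, $\kappa_\sharp(A)\le\kappa_1(A)+D$ for every $A$.
2. Suppose that $\|\mathbf 1_L\|_\sharp=o(L)$ as $L\to\infty$. Then for all integers $s\ge0$ and $1\le g\le D$, there is a matrix with $\kappa_1(A)=s$ and $\kappa_\sharp(A)\ge s+g$.

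All three norms in Example 2.1 satisfy the growth condition.

*Remark 2.4:* Thus $(P_r)$, and in particular $l_1-l_2$, improves the order of uniform recovery by at most one, however coherent the matrix is and however close $r$ is to 1. This does not limit the improvement on individual signals, which is what the experiments in [1] and [3] measure.

## III. Algorithm framework and convergence results

We assume in this section that $Az=b$ is consistent. In statements about running time, the data are rational and $N$ is their binary length.

### A. Norms of depth one

For $i=1,\dots,n$, solve

$$\min_z\Big\{\sum_{j\ne i}|z_j|: Az=b\Big\}.\tag{8}$$

Then maximize and minimize $z_i$ over the optimal set of (8), and record an optimizer whenever one exists. This requires $3n$ linear programs. The problems (8) are the pieces of $(P_{\sigma_1})$ in [1] for $\epsilon=1$. A similar sweep is used in [11] to find sparse vectors in a subspace.

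*Theorem 3.1:* Let $D=1$, $k\ge2$, and let $A$ be $k$-admissible. Then every $k$-sparse solution of $Az=b$ is among the recorded vectors.

Consequently, if $(P_r)$ recovers all $k$-sparse vectors for *some* $r$ and $\epsilon$, where $k\ge2$, then so does the rule that returns the sparsest recorded vector. The rule does not use $r$, $\epsilon$ or $k$. For $k=1$ it suffices to inspect the columns of $A$.

### B. Norms of finite mass

Inequality (6) is slightly weaker than (2), but the difference matters. By Theorem 2.3 and the third row of Example 2.1, it can hold with $\Lambda=1$ and arbitrarily large $k$ while $\kappa_1(A)=0$. We handle it by solving reweighted copies of $(P_{\sigma_t})$, with $\epsilon=1$ and a small integer $t$.

**Reweighted $t$-term algorithm (RWT for short):**

1. **Start:** Let a seed set $T$ of $3t$ indices be given. Set $w=\mathbf 1_n-\mathbf 1_T$.
2. **For** at most $2k$ iterations, put $W=\operatorname{Diag}(w)$ and find
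$$z\in\operatorname*{Arg\,min}_z\{\|Wz\|_1-\|Wz\|_{\sigma_t}:Az=b\}.\tag{9}$$
If the minimum is zero, return $z$. Otherwise, let $U$ index the $t$ largest entries of $|Wz|$, and update
$$w_j\leftarrow w_j\Big(1-\frac{|z_j|}{\|z_U\|_\infty}\Big),\qquad j\in U.\tag{10}$$

**End (for)**

Leaving an estimated support unpenalized comes from [12], and revising the estimate iteratively comes from [13]. It is known from [14] that such an estimate helps when more than half of it is correct. The new point is that the fractional update (10) preserves a correct majority for every signal.

*Theorem 3.2:* Let $t\ge1$ and $k>3t$ be integers. Put $\rho=1-t/(2k)$, and suppose that

$$\rho\|h_S\|_1\le\|h_{S^c}\|_1\quad\text{for all } h\in\ker A,\ |S|=k.\tag{11}$$

If $Ax=b$ and some set of $k$ indices contains both $\operatorname{supp}x$ and $T$, then RWT returns $x$.

Trying all seeds gives the main algorithmic result.

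*Corollary 3.3:* Let $\Lambda<\infty$ and $t=\lceil2\Lambda\rceil$. Given $k$, $b$ and a $k$-admissible $A$, one can decide whether $Az=b$ has a $k$-sparse solution, and find one if it does, with at most $2kn^{4t}$ linear programs. The total time is $N^{4t+O(1)}$. If $\kappa_\sharp(A)\ge k$, the solution found is the unique global minimizer of $(P_\sharp)$.

*Remark 3.4:* For $(P_{\sigma_q})$ the exponent is at most $8\epsilon q+O(1)$, whereas direct splitting uses $\binom nq$ linear programs for every $\epsilon>0$. For the third norm of Example 2.1 one may take $t=2$ at every sparsity level, although its gain over basis pursuit is unbounded.

## IV. A lower bound on the running time

The Exponential Time Hypothesis (ETH) asserts that 3-SAT needs exponential time. By the sparsification lemma [15], it yields an $\alpha>0$ such that formulas with $M$ clauses cannot be decided in time $O(2^{\alpha M})$. Lower bounds of the form $N^{\Omega(k)}$ are known for sparse regression with unrestricted matrices [16]. We need hard matrices on which basis pursuit succeeds almost up to order $k$.

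*Theorem 4.1:* Assume ETH. There is an absolute constant $c>0$ with the following property. Fix integers $k>g\ge1$ with $k\ge g\ln(2k)$. Suppose that an algorithm runs in time $O(N^\omega)$, with $\omega\ge1$, and correctly decides whether $Az=b$ has a $k$-sparse solution whenever $\kappa_1(A)\ge k-g$. Then $\omega\ge cg$.

*Corollary 4.2:* Assume ETH. There is an absolute constant $c'>0$ such that the following holds for all $q\ge1$, all $\epsilon\in(0,1]$ and all sufficiently large $k$. If an $O(N^\omega)$ algorithm, with $\omega\ge1$, decides the existence of a $k$-sparse solution for all matrices that are $k$-admissible for $(P_{\sigma_q})$, then $\omega\ge c'(1+\epsilon q)$.

Together with Corollary 3.3, this shows that under ETH the optimal exponent on admissible matrices is $\Theta(1+\epsilon q)$.

## V. Conclusion

The depth of the subtracted norm bounds the gain in uniform recovery, and the bound is sharp under a mild growth condition. The mass bounds the cost of finding sparse solutions on admissible matrices. For the two models of [1], the largest gains are $1$ and $q$, and $3n$ and $n^{O(1+\epsilon q)}$ linear programs suffice, respectively.

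Corollary 4.2 is proved under admissibility. We have not shown that it persists under the stronger assumption $\kappa_\sharp(A)\ge k$, and we have not treated noisy data.

## VI. Proofs

**Proof of Lemma 2.2**

Let $u\in\mathbb R^S$ have positive entries. Let $v$ be a subgradient at $u$ of the norm $\|\cdot\|_\sharp$ restricted to $\mathbb R^S$. Then $0\le v_j\le1$, and

$$\sum_{j\in M}v_j\le\|u+\mathbf 1_M\|_\sharp-\|u\|_\sharp\quad\text{for all } M\subset S.$$

Choose $x$ supported on $S$ with $|x_j|=u_j$ and $x_jh_j\le0$. For small $s>0$,

$$\|x+sh\|_\sharp\ge\big\|u-s|h_S|\big\|_\sharp\ge\|u\|_\sharp-s\langle v,|h_S|\rangle,$$

while $\|x+sh\|_1=\|x\|_1-s\|h_S\|_1+s\|h_{S^c}\|_1$. Local minimality of $x$ therefore gives

$$\sum_{j\in S}(1-v_j)|h_j|\le\|h_{S^c}\|_1.\tag{12}$$

Let $\eta>0$. By (5) and continuity, we can choose $u$ so that $\sum_jv_j<\Lambda+\eta$. By symmetry, (12) holds for every permutation of $v$. Averaging over permutations and letting $\eta\to0$ proves (6).

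For (7), put $p=k-D=|M|$. Choose $u'\ge0$ supported on $S\setminus M$ such that $\|u'+e_j\|_\sharp<\|u'\|_\sharp+\eta$ for $j\in M$. The triangle inequality gives

$$\|pu'+\mathbf 1_M\|_\sharp<\|pu'\|_\sharp+p\eta.$$

This remains true when $pu'$ is replaced by a nearby positive $u\in\mathbb R^S$. Then $v_j<p\eta$ on $M$, and (12) gives $(1-p\eta)\|h_M\|_1\le\|h_{S^c}\|_1$. Let $\eta\to0$. □

**Proof of Theorem 2.3**

1) We may assume $k>D$. Let $h\in\ker A\setminus\{0\}$ and $|M|=k-D$. By (7), $h$ is not supported in $M$. Since $D\ge1$, there is a set $S\supset M$ of size $k$ with $h_{S\setminus M}\ne0$. Then $\|h_M\|_1\le\|h_{S^c}\|_1<\|h_{M^c}\|_1$, which is (2) at order $k-D$.

2) Let $B$ be a set of $s+1$ indices. Let the vector $f$ equal $(s+1)/L$ on $L\ge s+1$ further indices and vanish on $B$. Take $A$ with kernel spanned by $h=\mathbf 1_B+f$. By (2), $\kappa_1(A)=s$. By homogeneity, it suffices to prove that, for large $L$, $R(x+h)>R(x)$ for every $(s+g)$-sparse $x$.

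Put $u=|x+\mathbf 1_B|$. The supports of $x$ and $f$ share at most $s+g$ indices, and $\|f\|_\sharp\to0$ as $L\to\infty$. Hence, uniformly in $x$,

$$R(x+h)\ge R(u)+s+1-o(1).\tag{13}$$

If $x_i=0$ for some $i\in B$, then $|x|\le u+\mathbf 1_{B\setminus\{i\}}$. So $R(x)\le R(u)+s$, and (13) settles this case.

Otherwise $u':=u_{B^c}$ has at most $g-1$ nonzero entries. Put $\mu=\mu_{g-1}$, which is positive because $g\le D$. We claim that

$$\|u+\mathbf 1_B\|_\sharp-\|u\|_\sharp\ge\mu.$$

Let $\beta=\|u_B\|_\infty$. If $\beta=0$, the claim follows from (4). If $\beta>0$, then (4) gives $\|u\|_\sharp-\|u'\|_\sharp\ge\mu\beta$. Monotonicity and the convexity of $\theta\mapsto\|u'+\theta u_B\|_\sharp$ now give

$$\|u+\mathbf 1_B\|_\sharp-\|u\|_\sharp\ge\|u+u_B/\beta\|_\sharp-\|u\|_\sharp\ge\frac{\|u\|_\sharp-\|u'\|_\sharp}{\beta}\ge\mu.$$

It follows that $R(x)\le R(u+\mathbf 1_B)\le R(u)+s+1-\mu$. Comparison with (13) finishes the proof. □

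**Proof of Theorem 3.1**

Let $x$ be a $k$-sparse solution. Choose $S\supset\operatorname{supp}x$ with $|S|=k$, and choose $i\in S$. For $h\in\ker A$, passing from $x$ to $x+h$ increases the objective of (8) by at least

$$\|h_{S^c}\|_1-\|h_{S\setminus\{i\}}\|_1.$$

This is nonnegative by (7), so $x$ is optimal. It is positive if $h\ne0$ and $h_i=0$, because $\kappa_1(A)\ge k-1$. Hence $x$ is the only optimal point $z$ with $z_i=x_i$.

Suppose that there were optimal points with $z_i>x_i$ and with $z_i<x_i$. The segment joining them would pass through $x$, so $x+h$ and $x-h$ would both be optimal for some $h\ne0$. Adding their objective values gives $h_{S^c}=0$, and then (7) gives $h_{S\setminus\{i\}}=0$. Thus $h$ is 1-sparse, contrary to $\kappa_1(A)\ge1$.

Therefore $x$ is the unique maximizer or the unique minimizer of $z_i$ over the optimal set. □

**Proof of Theorem 3.2**

Fix $S\supset T\cup\operatorname{supp}x$ with $|S|=k$. We show that all iterates satisfy $w\in[0,1]^n$ and

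$$\Sigma(w):=\rho\sum_{j\in S}(1-w_j)-\sum_{j\notin S}(1-w_j)\ \ge\ (1+\rho)t.\tag{14}$$

Initially $\Sigma(w)=3\rho t$, and (14) holds because $\rho\ge1/2$.

Assume (14) at the current iteration. Let $z$ solve (9), with optimal value $V$, and put $h=z-x$ and $y=|Wz|$. Let $U$ index the $t$ largest entries of $y$, and put $G=U\cap S$ and $F=U\setminus S$.

Define $c_j=1+\rho w_j$ on $S\cup F$ and $c_j=1-w_j$ elsewhere. Then $0\le c_j\le1+\rho$, and

$$\sum_jc_j=(1+\rho)k-\Sigma(w)+(1+\rho)\sum_{j\in F}w_j\le(1+\rho)k.$$

Together with (11), this gives $\langle c,|h|\rangle\le(1+\rho)\|h\|_{\sigma_k}\le\|h\|_1$. Rearranging,

$$\rho\|(Wh)_{S\cup F}\|_1\le\|(Wh)_{(S\cup F)^c}\|_1.$$

Since $z=h$ outside $S$, it follows that

$$V=\|y_{S\setminus U}\|_1+\|y_{(S\cup F)^c}\|_1\ \ge\ \|y_{S\setminus U}\|_1+\rho\|y_F\|_1+\rho\|(Wh)_S\|_1.\tag{15}$$

Put $\tau=\|Wx\|_1$. We have $\|(Wh)_S\|_1\ge\tau-\|y_G\|_1-\|y_{S\setminus U}\|_1$. Hence (15) implies both

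$$V\ge\rho\big(\tau-\|y_G\|_1+\|y_F\|_1\big)\qquad\text{and}\qquad V\ge\rho\|y_F\|_1.$$

On the other hand, $x$ is feasible in (9) and $Wx$ is $k$-sparse, so $V\le(1-t/k)\tau\le\rho^2\tau$. Combining these three inequalities,

$$\rho\|y_G\|_1-\|y_F\|_1\ \ge\ \rho\tau-V-(1-\rho)\|y_F\|_1\ \ge\ \rho\tau-V/\rho\ \ge\ 0.$$

If $V>0$, the update (10) keeps $w$ in $[0,1]^n$ and changes $\Sigma$ by $(\rho\|y_G\|_1-\|y_F\|_1)/\|z_U\|_\infty\ge0$. So (14) is preserved.

Next we prove termination. If $V>0$, then $y_j>0$ for all $j\in U$, so (10) turns at least one positive weight into zero. By (14), the number of zero weights is always at most

$$\sum_j(1-w_j)\le(1+\rho)k-\Sigma(w)<(1+\rho)k.\tag{16}$$

Hence $V=0$ occurs within $2k$ iterations.

At that iteration, (15) gives $Wh=0$. By (16), $h$ has fewer than $(1+\rho)k$ nonzero entries. If $h\ne0$, this forces $(1+\rho)\|h\|_{\sigma_k}>\|h\|_1$, contrary to (11). Thus $z=x$. □

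**Proof of Corollary 3.3**

If $k\le3t$, test all supports of size $k$. Otherwise (6) implies (11). Run RWT from every seed, and keep any $k$-sparse output. By Theorem 3.2, every $k$-sparse solution is produced by some seed.

Problem (9) is solved by taking the best of $\binom nt$ weighted $l_1$ problems, which gives the stated count. We use basic optimal solutions, whose binary length is polynomial in $N$ regardless of the weights. Each weight is then a product of at most $2k$ rationals of polynomial length, which gives the time bound. The last assertion is the definition of $\kappa_\sharp$. □

**Proof of Theorem 4.1**

We may assume $g\ge512$. Put $d=2\lfloor g/512\rfloor$ and $\nu=4k$. Then

$$g/512\le d\le g/256,\qquad k\ge2g,\qquad 256\,d\ln(2k)\le k.$$

*Step 1: linear maps with few collisions.* This step combines the Wronskian argument of [17] with a discrete Brascamp–Lieb inequality, as is done for list recovery in [18]. We use the following theorem of [19]. Let $\phi_1,\dots,\phi_k$ be homomorphisms from $\mathbb Z^s$ to finitely generated torsion-free abelian groups, and let $0<\gamma\le1$. If $\operatorname{rank}H\le\gamma\sum_j\operatorname{rank}\phi_j(H)$ for every subgroup $H$, then $|Z|\le\prod_j|\phi_j(Z)|^\gamma$ for every finite nonempty $Z\subset\mathbb Z^s$.

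For $j=1,\dots,k$, let $G_j$ map a rational polynomial of degree less than $d\nu$ to its derivatives of orders $0,\dots,\nu-1$ at the point $j$. By Hermite interpolation, the values of $G_1,\dots,G_d$ can serve as coordinates. Then each $G_j$ is a rational $\nu\times d\nu$ matrix, and $G_1,\dots,G_d$ select consecutive blocks of coordinates.

Let $E$ be a space of such polynomials of dimension $s\le2k$. Its Wronskian is nonzero and has degree at most $sd\nu$. By choosing a basis that extends one of $E\cap\ker G_j$, we see that the Wronskian vanishes at $j$ to order at least $(\nu-s+1)\dim(E\cap\ker G_j)$. Since $\nu-s+1>\nu/2$,

$$\sum_j\dim(E\cap\ker G_j)\le2ds.$$

The quoted theorem, applied with $\gamma=1/(k-2d)$ to the group generated by $Z$, gives $|Z|^{k-2d}\le\prod_j|G_jZ|$ whenever $Z\subset\mathbb Q^{d\nu}$ and $1\le|Z|\le2k$. Taking logarithms and using $1-y\le\ln(1/y)$, we obtain

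$$\sum_{j=1}^k\big(|Z|-|G_jZ|\big)\le2d\,|Z|\ln|Z|.\tag{17}$$

The same holds for a set $Z$ of at most $2k$ rational $d\nu\times\nu$ matrices. To see this, multiply them on the right by a rational vector that keeps them distinct. This cannot increase $|G_jZ|$.

*Step 2: the linear system.* Let $X_1,\dots,X_k$ be any finite sets of rational $d\nu\times\nu$ matrices. Block $i$ of the unknown vector has entries $z_{i,a}$, for $a\in X_i$. Let $Az=b$ consist of the equations

$$\sum_{a\in X_i}z_{i,a}=1,\qquad \sum_{a\in X_i:\ G_ja=Y}z_{i,a}=\sum_{a\in X_j:\ G_ia=Y^T}z_{j,a},\tag{18}$$

for all $i\ne j$ and all matrices $Y$ that occur. Its $k$-sparse solutions correspond exactly to choices $a_i\in X_i$ with $G_ja_i=(G_ia_j)^T$ for all $i\ne j$.

*Step 3: $\kappa_1(A)\ge k-g$.* We adapt the collision counting of [20]. Let $h\in\ker A$ have blocks $h^i$, put $m_i=\|h^i\|_1$, and normalize so that $\sum_im_i=k$.

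Fix a block $i$ and an integer $1\le s\le\min\{k,|X_i|\}$. List $X_i$ as $a_1,a_2,\dots$ so that $\eta_l=|h_{i,a_l}|$ is nonincreasing. Say that $l$ *collides at* $j$ if $G_ja_l=G_ja_{l'}$ for some $l'<l$ with $l'\le s$. Let $c_l$ be the number of such $j$. We claim that

$$\sum_{l\le p}c_l\le4dp\ln(2s)\quad\text{for every } p.$$

For $p\le s$, apply (17) to $\{a_1,\dots,a_p\}$. For $p>s$, split $a_{s+1},\dots,a_p$ into at most $p/s$ sets of size at most $s$, and apply (17) to the union of each with $\{a_1,\dots,a_s\}$. This proves the claim. Summation by parts then gives

$$\sum_lc_l\eta_l\le4d\ln(2s)\,m_i.$$

Let $j\ne i$. By (18), the sum of $h^i$ over a fibre of $G_j$ equals a sum of some entries of $h^j$. The entries of $h^j$ add up to zero, so this sum has magnitude at most $m_j/2$. At most $s$ fibres meet $\{a_1,\dots,a_s\}$, and in each of them all elements except the first collide at $j$. Hence

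$$\|h^i\|_{\sigma_s}\le\frac s2m_j+2\sum_{l\text{ collides at }j}\eta_l.\tag{19}$$

Let $I=\{j:m_j>4\}$ and $\Phi=\sum_{j\in I}m_j$. The set $J$ of indices outside $I\cup\{i\}$ satisfies $|J|\ge k-1-\Phi/4\ge k/2$, and

$$\frac1{|J|}\sum_{j\in J}m_j\le\frac{k-\Phi}{k-1-\Phi/4}\le1+\frac2k-\frac{\Phi}{2k}.$$

Averaging (19) over $j\in J$ gives

$$\|h^i\|_{\sigma_s}\le s\Big(\frac12+\frac1k-\frac{\Phi}{4k}\Big)+\frac{16d}{k}\ln(2s)\,m_i.$$

The last term is at most $m_i/16$ for every $i$. For $i\notin I$ it is also at most $64ds/k$, because $\ln(2s)\le s$.

Apply this to each block that contains some of the $k-g$ largest entries of $h$, with $s$ their number, and add. Since $k-g\ge k/2$,

$$\|h\|_{\sigma_{k-g}}\le\frac{k-g}2+1-\frac\Phi8+64d+\frac\Phi{16}<\frac k2.$$

This is (2) at order $k-g$.

*Step 4: encoding a formula.* We use the familiar scheme of local assignments with agreement checks; see, e.g., [21]. Take a formula with $M$ clauses of size at most three. After a linear increase in size, each variable occurs at most three times. Below, $M$ is large in terms of $k$, and all implied constants are absolute.

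Split the variables evenly into groups $1,\dots,d/2$. Classify the clauses by the set of variable groups that they meet, and distribute each class evenly among groups $d/2+1,\dots,d$. Each group then involves $O(M/d)$ variables. A variable group $i$ and a clause group $j$ share $O(M/d^2)$ variables. Encode the assignments of these shared variables injectively by $\nu\times\nu$ matrices with entries in $\{0,\dots,K-1\}$, where $\log K=O(M/(d\nu)^2)$.

Choose an integer $Q$, depending only on $k$ and $d$, such that every $QG_j$ is integral and every row of $G_j$ has $l_1$ norm at most $Q$. Let $X$ be the set of $d\nu\times\nu$ matrices with entries in $Q^{-1}\mathbb Z\cap[-QK,QK]$. Then $|X|=2^{O(M/d)}$. Define the sets in Step 2 as follows.

- For a variable group $i$, let $X_i$ consist of those $a\in X$ for which the matrices $G_ja$, over all clause groups $j$, encode restrictions of one assignment to group $i$.
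- For a clause group $j$, let $X_j$ consist of those $a\in X$ for which the matrices $(G_ia)^T$, over all variable groups $i$, encode restrictions of one assignment satisfying group $j$.
- For $i>d$, let $X_i=X$.

A $k$-sparse solution of (18) yields local assignments that agree, and hence a satisfying assignment.

Conversely, take a satisfying assignment. Form the symmetric $d\nu\times d\nu$ matrix $P$ whose block $(j,i)$ is the code of the shared variables, for each clause group $j$ and variable group $i$. Its block $(i,j)$ is the transpose, and its other blocks are zero. Then $a_i=PG_i^T$ belongs to $X_i$ for all $i\le k$, and $G_ja_i=(G_ia_j)^T$. So (18) has a $k$-sparse solution.

The system can be written down in time $2^{O(M/d)}$. By Step 3, the assumed algorithm decides the formula in time $2^{O(\omega M/d)}$. ETH therefore forces $\omega=\Omega(d)=\Omega(g)$. □

**Proof of Corollary 4.2**

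We may assume that $g:=\lfloor\epsilon q/2\rfloor\ge1$. Let $k\ge q$ satisfy $k\ge g\ln(2k)$. By Theorem 4.1, it suffices to show that $\kappa_1(A)\ge k-g$ implies that $A$ is $k$-admissible.

Let $x$ have support $S$ of size $k$, and let $h\in\ker A$ be small. The $q$ largest entries of $|x+h|$ lie in a set $T\subset S$. Since $R(x)\le\|x\|_1-\epsilon\|x_T\|_1$,

$$R(x+h)-R(x)\ge\|h_{S^c}\|_1-\|h_S\|_1+\epsilon\|h_T\|_1=\|h\|_1-2\langle p,|h|\rangle,$$

where $p=\mathbf 1_S-\frac\epsilon2\mathbf 1_T$. The entries of $p$ lie in $[0,1]$ and add up to at most $k-g$. Hence $\langle p,|h|\rangle\le\|h\|_{\sigma_{k-g}}$, and the right side is nonnegative by (2). □
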